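# Multioptima of a Gauge on Subspaces: A Threshold at Codimension √n

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a gauge on $\mathbb R^n$, that is, a sublinear function which is positive off the origin, and let $K_1,\dots,K_r$ be convex sets. Following Pai [13], a point of $K_1\times\dots\times K_r$ is called a *multioptimum* for
$$F(x_1,\dots,x_r)=f(x_1+\dots+x_r)$$
if no admissible change of a single component decreases $F$. Pai asked when a multioptimum must be an optimum. Differentiability of $f$ off the origin is sufficient, and it is necessary if the sets are arbitrary [12; 13, Theorem 3.5].

The sets that prove necessity are, however, chosen to fit a corner of $f$. Someone who minimizes one block at a time is in the opposite position: $f$ is given, and the blocks may be chosen to suit it. We study whether a good choice of blocks can take the place of smoothness.

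For a linear subspace $M$ put $d_M(x)=\min_{z\in M}f(x+z)$. If each $K_j$ is a translate of a subspace $M_j$, the multioptima are the points whose sum $x$ satisfies
$$d_{M_j}(x)=f(x),\qquad j=1,\dots,r. \tag{1.1}$$
Call the family $M_1,\dots,M_r$ *decisive* if (1.1) forces $x=0$. Equivalently, the $M_j$ span $\mathbb R^n$ and, for all their translates, every multioptimum is an optimum. For $1\le m<n$, let $\nu_m(f)$ be the least size of a decisive family of subspaces of codimension $m$. This number is at least 2 and is nondecreasing in $m$. For smooth $f$ every spanning family is decisive, so that $\nu_m(f)=2$ whenever $m\le n/2$.

QUESTION 1. How large can $\nu_m(f)$ be when no smoothness is assumed?

QUESTION 2. For which $m$ do two subspaces suffice for every gauge?

We show that the answer to Question 1 changes from at most linear to exponential when $m$ is of order $\sqrt n$. Here and below $c,C,C_0$ are positive absolute constants, and $c,C$ may change from line to line.

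**(A)** If $m\le\sqrt n/14$, then $\nu_m(f)\le 8m+1$ for every gauge.

**(B)** If $m\ge C_0\sqrt n$, then $\nu_m(f)>e^{m/10}$ for some norm. For every gauge and every $m$ one has $\nu_m(f)\le C^m$.

**(C)** If $n\ge C$ and $m\le n^{c/\log\log n}$, then $\nu_m(f)=2$ for every gauge.

Thus there are norms in which exact minimization over all but $O(\sqrt n)$ dimensions at a time can stall at a nonoptimal point, however one selects $e^{c\sqrt n}$ blocks. The order $\sqrt n$ is exact. Question 2 is left open between the ranges of (C) and (B), and the bound $8m+1$ is not claimed to be sharp.

The nearest earlier results on these questions concern Bezdek's problem of illuminating a convex body by flats; see [5, Section 3.1]. Two flats were known to suffice in codimension at most 2 for all bodies, and in codimension at most $n/2$ for smooth bodies and belt bodies. Bezdek's generalized illumination conjecture predicts the latter for all bodies. Statements (A)–(C) carry over to this problem.

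The nearest earlier construction is that of Szarek and Tomczak-Jaegermann [14], based on Gluskin's method [8]. They obtain spaces in which every quotient of dimension at least $C\sqrt{n\log n}$ retains a copy of a prescribed small space. For (B), every quotient must retain all but polynomially many of exponentially many vertices, and the logarithm must be removed.

The upper bounds in (A) and (B) are proved in Section 2, the lower bound in Section 3, and (C) in Section 4. Section 5 contains three applications.

Scalars are real. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $P_V$ for orthogonal projection onto $V$, and $\gamma$ for standard Gaussian measure. Put $K=\{f\le1\}$ and $h(y)=\max_{x\in K}\langle x,y\rangle$. If $A$ maps $\mathbb R^n$ linearly onto $\mathbb R^m$ with kernel $M$, then
$$d_M(x)=\min\{t\ge0: Ax\in tAK\}. \tag{1.2}$$
Taking a supporting functional of $AK$, we obtain
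$$f(x)=d_M(x)=1\ \Longrightarrow\ \langle x,y\rangle=h(y)\ \text{ for some } y\in M^\perp\setminus\{0\}. \tag{1.3}$$

We use the following standard facts [4, 11].

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.
- An $n\times j$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt j$.
- Translation does not increase the Gaussian measure of an origin-symmetric convex set (Anderson's inequality).
- A subset of the unit ball of a $d$-dimensional normed space contains an $\varepsilon$-net of at most $(1+2/\varepsilon)^d$ points.

## 2. UPPER BOUNDS IN QUESTION 1

THEOREM 2.1. *Let $f$ be a gauge on $\mathbb R^n$, let $m\le\sqrt n/14$, and let $r\le n/(16m)$. There are subspaces $M_1,\dots,M_r$ of codimension $m$ such that*
$$\sum_{j=1}^r d_{M_j}(x)^2\le 8m\,f(x)^2\qquad(x\in\mathbb R^n). \tag{2.1}$$
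*In particular, $\nu_m(f)\le8m+1$.*

*Proof.* We use a blockwise form of the Dvoretzky–Rogers selection. Choose coordinates in which $B$ is the ellipsoid of least volume containing $K\cup(-K)$. Then $|x|\le f(x)$. By John's theorem [4] there is a random unit vector $u$, with values in $K\cup(-K)$, such that $\mathbb E\,u\otimes u=I/n$. Changing signs, we may assume that $u\in K$. Thus
$$\mathbb E|P_Vu|^2=\dim V/n \tag{2.2}$$
for every subspace $V$.

We construct mutually orthogonal subspaces $H_1,\dots,H_r$ of dimension $2m$. Let $W$ be the sum of those already constructed. An orthonormal basis $b_1,\dots,b_{2m}$ of the next one, $H$, is chosen as follows. Given $V=\operatorname{span}(b_1,\dots,b_{i-1})\subset W^\perp$, Markov's inequality and (2.2) give a unit vector $u_i\in K$ with
$$|P_Wu_i|^2\le3\dim W/n,\qquad |P_Vu_i|^2\le3\dim V/n.$$
Write $u_i=P_Wu_i+P_Vu_i+\alpha_ib_i$, where $b_i$ is a unit vector orthogonal to $W+V$ and $\alpha_i\ge0$. Then $\alpha_i^2\ge1-6rm/n\ge5/8$, so $\alpha_i\ge3/4$.

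Define $A:\mathbb R^n\to\mathbb R^m$ by $(Ax)_k=\langle x,b_{2k-1}-b_{2k}\rangle$. We have $\|Ax\|_1\le\sqrt{2m}\,|P_Hx|$, and hence
$$\|Au_i-\alpha_iAb_i\|_1\le\sqrt{2m}\,\sqrt{6m/n}\le1/4.$$
The vectors $Ab_i$ are the $2m$ signed coordinate vectors. Therefore $\max_i\langle Au_i,a\rangle\ge\frac12\|a\|_\infty$ for every $a\in\mathbb R^m$, and $AK$ contains the $\ell_1$ ball of radius $1/2$. So $M=\ker A$ has codimension $m$, and (1.2) gives
$$d_M(x)^2\le4\|Ax\|_1^2\le8m|P_Hx|^2.$$
Summing over $H_1,\dots,H_r$ proves (2.1). Finally, $r=8m+1$ is admissible, and for this $r$ relations (1.1) and (2.1) force $f(x)=0$. ∎

PROPOSITION 2.2. *For every gauge on $\mathbb R^n$ and $1\le m<n$, one has $\nu_m(f)\le C^m$.*

*Proof.* Let $A$ map $\mathbb R^n$ onto $\mathbb R^{m+1}$. By the classical bound for illumination [5, Corollary 2.11], there are at most $C^m$ nonzero vectors $v_j$ such that every point of $AK$ can be moved into the interior of $AK$ along one of them. The subspaces $A^{-1}(\mathbb Rv_j)$ have codimension $m$ and form a decisive family. ∎

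## 3. LOWER BOUNDS IN QUESTION 1

Put
$$s=n^3,\qquad N=\lceil se^{m/10}\rceil,$$
and let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. The unit ball will be $K=\operatorname{conv}\{\pm g_i\}$, which is almost surely a convex body. Let $\mathcal A$ be the set of $m\times n$ matrices with orthonormal rows.

Call a finite family $(x_i)$ in $\mathbb R^n$ *$R$-regular* if $|x_i|\le2\sqrt n$ for all $i$ and
$$\Big(\sum_{i\in J}|Ax_i|^2\Big)^{1/2}\le\sqrt{nm}+R\sqrt{|J|} \tag{3.1}$$
for every $A\in\mathcal A$ and every set $J$ of indices. Subfamilies inherit this property.

For the Gaussian family and fixed $J$, the supremum over $A$ of the left side of (3.1) is a 1-Lipschitz function of the matrix $(g_i)_{i\in J}$. It is at most $\sqrt m$ times the operator norm of that matrix, so its mean is at most $\sqrt{nm}+\sqrt{m|J|}$. Consequently, for $R>\sqrt m$,
$$\mathbb P\{(g_i)\text{ is not $R$-regular}\}\le Ne^{-n/2}+\sum_{j\ge1}\big(Ne^{-(R-\sqrt m)^2/2}\big)^j. \tag{3.2}$$

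A projection can be aimed at a few vertices so as to keep them long. The first lemma bounds the combined effect of such vertices.

LEMMA 3.1. *Let $(x_i)$ be $R$-regular, $L=\operatorname{conv}\{\pm x_i\}$, $A\in\mathcal A$, and $0<\delta\le1/2$. There are vectors $y_i\in\mathbb R^m$, one for each $x_i$, with $|y_i|\le R$, such that $AL$ is covered by at most $\exp(Cm\delta\log(1/\delta))$ translates of*
$$\operatorname{conv}\{\pm y_i\}+C\sqrt{n/(\delta m)}\,B.$$

*Proof.* Arrange the numbers $|Ax_i|$ in decreasing order. By (3.1), $|Ax_i|\le R+\sqrt{nm/i}$. Splitting radially, write $Ax_i=y_i+z_i$ with
$$|y_i|\le R,\qquad |z_i|\le\min\big(2\sqrt n,\sqrt{nm/i}\big).$$
Let $J_0=\{i\le m\}$ and $J_t=\{2^{t-1}m<i\le2^tm\}$ for $t\ge1$. For each nonempty $J_t$ put $Z_t=\operatorname{conv}\{\pm z_i:i\in J_t\}$. Then $Z_t\subset3\sqrt n\,2^{-t/2}B$ and
$$AL\subset\operatorname{conv}\{\pm y_i\}+\sum_tZ_t.$$

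We cover $Z_t$ by Maurey's empirical method (cf. [6]). Put $q_t=\lfloor\delta m2^{-t/2}\rfloor$. A point of $Z_t$ is the mean of a distribution on the vectors $\pm z_i$, $i\in J_t$. If $q_t\ge1$, sampling from this distribution and computing the variance shows that the point lies within $3\sqrt n\,2^{-t/2}q_t^{-1/2}$ of an average of $q_t$ of these vectors. If $q_t=0$, approximate it by the origin. Since $\max(q_t,1)\ge\frac12\delta m2^{-t/2}$, the error in either case is at most
$$5\cdot2^{-t/4}\sqrt{n/(\delta m)}.$$
The number of approximating points is at most
$$\binom{2^{t+1}m+q_t}{q_t}\le\big(3e\,2^{3t/2}/\delta\big)^{\delta m2^{-t/2}}.$$
Here we used $\binom Dq\le(eD/q)^q$ with $D=3\cdot2^tm$, and the fact that this bound increases in $q$ for $q\le D$. Summing the errors and the logarithms of the cardinalities over $t$ proves the lemma. ∎

LEMMA 3.2. *Let $n\ge C$ and $1/n\le\lambda\le1$. Suppose that $(g_i)$ is $R$-regular with probability at least $1/2$. Suppose also that*
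$$\gamma\big(\lambda(AL+B)\big)\le e^{-m/10-3} \tag{3.3}$$
*whenever $A\in\mathcal A$ and $L$ is the symmetric convex hull of an $R$-regular family of at most $N$ points. Then some norm on $\mathbb R^n$ has the following property: for any $r\le e^{m/10}$ subspaces $M_j$ of codimension $m$, there is an $x$ with $\|x\|\le1$ and $d_{M_j}(x)\ge\lambda$ for all $j$.*

*Proof.* Say that $A$ *hides* the index $i$ if $Ag_i\in\lambda\operatorname{int}AK$. We claim that, with positive probability, no $A\in\mathcal A$ hides $s$ indices.

Take a $\lambda/(4\sqrt n)$-net $\mathcal A_0\subset\mathcal A$ in the operator norm, with at most $(9n^2)^{n^2}$ elements. Suppose that $(g_i)$ is $R$-regular and that $A$ hides a set $S$ of $s$ indices. None of the points $\pm Ag_i$, $i\in S$, is extreme in $AK$. Hence
$$AK=AL_S,\qquad L_S=\operatorname{conv}\{\pm g_i:i\notin S\}.$$
If $A_0\in\mathcal A_0$ is nearest to $A$, the bound $|g_i|\le2\sqrt n$ gives
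$$A_0g_i\in\lambda(A_0L_S+B)\qquad(i\in S). \tag{3.4}$$

Now fix $S$ and $A_0$, and condition on an $R$-regular value of $(g_i)_{i\notin S}$. The vectors $A_0g_i$, $i\in S$, remain independent and standard Gaussian. So (3.4) has conditional probability at most $e^{-(m/10+3)s}$. Since $\binom Ns\le(2e^{1+m/10})^s$, the probability that $(g_i)$ is $R$-regular and some $A$ hides $s$ indices is at most
$$(9n^2)^{n^2}(2e^{-2})^{n^3}<1/2.$$
This proves the claim.

Fix a body $K$ as in the claim, and write $M_j=\ker A_j$ with $A_j\in\mathcal A$. Together the $A_j$ hide fewer than $rs\le N$ indices. For any remaining index $i$, the point $x=g_i$ has the required property by (1.2). ∎

THEOREM 3.3. *There is an absolute constant $C_0$ such that, whenever $C_0\sqrt n\le m<n$, some polyhedral norm $f$ on $\mathbb R^n$ satisfies $\nu_m(f)>e^{m/10}$.*

*Proof.* Put $\delta=\sqrt n/m$. All $o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $m$ and $n$. Since $m>\delta^{-2}$ and $n\le m^2$, we have $m\to\infty$ and $\log N=m/10+o(m)$. With $R=\frac32\sqrt m$, the right side of (3.2) is therefore $o(1)$.

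We verify (3.3) for $\lambda=1$. Lemma 3.1 and Anderson's inequality give
$$\gamma(AL+B)\le e^{o(m)}\gamma(Y+\eta B),$$
where $Y=\operatorname{conv}\{\pm y_i\}$, $|y_i|\le\frac32\sqrt m$, and $\eta=1+C\sqrt{\delta m}=o(\sqrt m)$.

We next use an observation of Elekes [7]. If $g\in Y+\eta B$, then $|g|\le2\sqrt m$, and taking the inner product with $g$ shows that
$$|g|^2\le\langle g,y\rangle+2\eta\sqrt m$$
for one of the at most $2N$ vectors $y=\pm y_i$. For each such $y$,
$$\int e^{(\langle g,y\rangle-|g|^2)/2}\,d\gamma(g)=2^{-m/2}e^{|y|^2/16}\le2^{-m/2}e^{9m/64}.$$
By Markov's inequality,
$$\gamma(AL+B)\le\exp\Big\{-\Big(\frac{\log2}2-\frac9{64}-\frac1{10}\Big)m+o(m)\Big\}.$$
The number in parentheses exceeds $0.105$, so (3.3) holds when $\delta$ is small enough. The point supplied by Lemma 3.2 satisfies $1\le d_{M_j}(x)\le\|x\|\le1$ for all $j$, and is thus a nonzero solution of (1.1). ∎

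Below the threshold, the same construction limits the decrease obtainable in one step.

THEOREM 3.4. *If $n\ge C$ and $1\le m\le C_0\sqrt n$, there is a norm on $\mathbb R^n$ such that any $r\le e^{m/10}$ subspaces of codimension $m$ satisfy*
$$\max_{\|x\|\le1}\ \min_jd_{M_j}(x)\ge cm/\sqrt n.$$

*Proof.* Take $R=\sqrt m+2\sqrt{\log N}$. The right side of (3.2) is less than $1/2$, and $R\le C\sqrt{n/m}$. By Lemma 3.1 with $\delta=1/2$, the set $AL+B$ is covered by $C^m$ balls of radius $C\sqrt{n/m}$. A ball of radius $t$ in $\mathbb R^m$ has Gaussian measure at most $(t\sqrt{e/m})^m$. Hence the left side of (3.3) is at most $(C\lambda\sqrt n/m)^m$, and Lemma 3.2 applies with $\lambda=cm/\sqrt n$. ∎

## 4. TWO SUBSPACES IN QUESTION 2

We first find a large subspace on which $h$ is close to a *symmetric* norm, meaning one invariant under permutations and sign changes of the coordinates. The error has to be small compared with a single coordinate.

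The case distinction follows Alon and Milman [1], whose dichotomy between Euclidean subspaces and subspaces close to $\ell_\infty$ reaches dimension $\exp(c\sqrt{\log n})$. Between those two cases we use random blocks, an idea going back to Amir and Milman [2, 3] and Gowers [9].

Put $\|y\|=\max(h(y),h(-y))$ throughout this section. Then $h$ is 1-Lipschitz for this norm, and $\mathbb Eh(\xi)\ge\frac12\mathbb E\|\xi\|$ for every symmetrically distributed $\xi$. A *system* is a finite family $(v_i)$ with $\|v_i\|\ge1$. For a set $I$ of its indices put
$$w(I)=\max_{|a_i|\le1}\Big\|\sum_{i\in I}a_iv_i\Big\|,$$
and write $w$ when $I$ is the whole index set. Let $\Delta(t)$ be the least $w$ among systems of $t$ vectors. This is a nondecreasing function of $t$.

For a given system, let
$$\sigma_p=\mathbb E\Big\|\sum\varepsilon_i\delta_iv_i\Big\|,$$
where the $\varepsilon_i$ are random signs, the $\delta_i$ are $\{0,1\}$-valued with mean $p$, and all are independent. By Jensen's inequality, $\sigma_p$ is nondecreasing in $p$.

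The next lemma records James's blocking argument [10] and Talagrand's selection argument [15].

LEMMA 4.1. (i) $\Delta(tt')\ge\Delta(t)\Delta(t')$.

(ii) *If a system of $N$ vectors satisfies $pw\le1$ and $pN\ge8t$, where $t$ is a positive integer, then $\Delta(t)\le8\sigma_p$.*

*Proof.* (i) Divide a system of $tt'$ vectors into $t'$ groups of size $t$. Each group has a signed sum of norm at least $\Delta(t)$. These sums, divided by $\Delta(t)$, form a system of $t'$ vectors.

(ii) Let $I=\{i:\delta_i=1\}$, so that $w(I)=\sup_x\sum\delta_i|\langle x,v_i\rangle|$, with $x$ in the dual unit ball. Symmetrization and the contraction principle [11, Section 4.5] give
$$\mathbb Ew(I)\le pw+2\,\mathbb E\sup_x\sum\varepsilon_i\delta_i|\langle x,v_i\rangle|\le1+2\sigma_p.$$
By Chebyshev's inequality, $|I|\ge t$ with probability at least $1/2$. Hence $\Delta(t)\le2+4\sigma_p$, and also $\sigma_p\ge1/2$. ∎

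LEMMA 4.2. *Let $k\ge C$ and $n\ge k^{C\log\log k}$. There are a linear map $T:\mathbb R^k\to\mathbb R^n$ and a symmetric norm $\psi$ on $\mathbb R^k$ such that $\psi(e_1)=1$, $\psi(1,\dots,1)\le\sqrt k$, and*
$$|h(Ta)-\psi(a)|\le\tfrac18\|a\|_\infty\qquad(a\in\mathbb R^k). \tag{4.1}$$

*Proof.* Use the coordinates of Section 2, in which $\|y\|\le|y|$. By (2.2), for each subspace $V$ of dimension at most $n/2$ there is a unit vector $u\in K$ with $|P_Vu|^2\le1/2$. Orthogonalizing successively and multiplying by $\sqrt2$, we obtain a system $(z_i)$ of $\lfloor n/2\rfloor$ vectors with $\|\sum a_iz_i\|\le\sqrt2\,|a|$. Put $\mu=\mathbb Eh(\sum g_iz_i)$, where the $g_i$ are now independent standard Gaussian scalars.

*Case 1: $\mu\ge k^2$.* We follow Milman's proof of Dvoretzky's theorem. Let $G$ be a standard Gaussian matrix with $k$ columns, and put
$$Ta=\mu^{-1}\sum_i(Ga)_iz_i,\qquad\theta=1/(24\sqrt k).$$
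For $|a|=1$, the probability that $|h(Ta)-1|>\theta$ is at most $2e^{-\theta^2k^4/4}$. So for some $G$ we have $|h(Ta)-1|\le\theta$ on a $\theta$-net of the unit sphere. By sublinearity, $h(Ta)\le2$ on the whole sphere, and then $|h(Ta)-1|\le3\theta$ there. This gives (4.1) with $\psi(a)=|a|$.

*Case 2: $\Delta(2k)\le9/8$.* Take a system $v_1,\dots,v_{2k}$ with $w\le9/8$. After changing signs, there are $x_i\in K$ with $\langle x_i,v_i\rangle\ge1$. Then $\sum_{j\ne i}|\langle x_i,v_j\rangle|\le1/8$. Put
$$Ta=\sum_ja_j(v_{2j-1}-v_{2j}).$$
Clearly $h(Ta)\le\frac98\|a\|_\infty$. If $|a_j|=\|a\|_\infty$, testing against $x_{2j-1}$ or $x_{2j}$, according to the sign of $a_j$, gives $h(Ta)\ge\frac78\|a\|_\infty$. Take $\psi=\|\cdot\|_\infty$.

*Case 3: $\mu<k^2$ and $\Delta(2k)>9/8$.* The system $(z_i)$ has $w\le\sqrt n$ and $\sigma_1\le2\sqrt{\pi/2}\,\mu\le3k^2$. Lemma 4.1(ii), with $p=1/\sqrt n$, yields
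$$\Delta(t)\le24k^2\le k^3\qquad(t\le\sqrt n/24). \tag{4.2}$$

We first locate a scale at which $\Delta$ grows slowly. Put $Q=k^9$, $\Delta_j=\Delta(Q^j)$, and $j_1=80+\lceil8\log\log k\rceil$. The hypothesis on $n$ ensures $Q^{j_1}\le\sqrt n/24$. By Lemma 4.1(i), $\Delta_{80}\ge(9/8)^{80}>10^4$. There is a $j$ with $80\le j<j_1$ and $\Delta_{j+1}\le\Delta_j^{8/7}$, for otherwise $\log\Delta_{j_1}>3\log k$, contrary to (4.2). Fix this $j$ and put $\beta=\Delta_{j+1}/\Delta_j$. Then
$$10^4\le\Delta_j\le\Delta_{j+1}\le k^3,\qquad1\le\beta\le\Delta_j^{1/7}. \tag{4.3}$$

Take a system of $Q^{j+1}$ vectors with $w=\Delta_{j+1}$. As long as possible, remove a set $I$ of at most $Q/2$ indices with $w(I)>\beta$. Fewer than $Q^j$ sets are removed. Otherwise, normalizing a maximal combination from each of $Q^j$ such sets would give a system with $w<\Delta_{j+1}/\beta=\Delta_j$.

Let $(v_i)$ be the remaining system. It has at least $Q^{j+1}/2$ members, and $w(I)\le\beta$ whenever $|I|\le Q/2$. If $|x|\le k$, at most $k^8\le Q/2$ coordinates of $x$ exceed $k^{-3}$ in modulus. Separating these from the rest gives
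$$\Big\|\sum x_iv_i\Big\|\le2\beta+1\le3\beta\qquad(\|x\|_\infty\le2,\ |x|\le k). \tag{4.4}$$

Let $\xi_i$ be independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$, and put
$$T_0a=\sum_i\langle\xi_i,a\rangle v_i,\qquad\varphi(a)=\mathbb Eh(T_0a).$$
The function $\varphi$ is a symmetric norm. Lemma 4.1(ii), applied to $(v_i)$ with $p=k^{-3}$ and $t=Q^j$, gives
$$\varphi(e_1)\ge\tfrac12\sigma_{1/k}\ge\tfrac12\sigma_p\ge\Delta_j/16. \tag{4.5}$$

Talagrand's inequality [16] states the following. If $X$ has independent coordinates in $[-1,1]$ and $\mathcal C$ is a closed convex subset of the cube, then
$$\mathbb P(X\in\mathcal C)\,\mathbb P(\operatorname{dist}(X,\mathcal C)>u)\le e^{-u^2/16},$$
the distance being Euclidean. Fix $a\in[-1,1]^k$ and put $H=h(T_0a)$. Apply the inequality with $X_i=\langle\xi_i,a\rangle$ and $u=k$ to the sublevel sets of $x\mapsto h(\sum x_iv_i)$ in the cube. By (4.4),
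$$\mathbb P(H\le t)\,\mathbb P(H>t+3\beta)\le e^{-k^2/16}\qquad(t\in\mathbb R).$$
Thus $H$ is within $4\beta$ of a median, except with probability $4e^{-k^2/16}$. Since $0\le H\le k^3$, its mean is within $5\beta$ of that median.

The grid $k^{-3}\mathbb Z^k\cap[-1,1]^k$ has $(2k^3+1)^k$ points. So some realization of $T_0$ satisfies $|h(T_0a)-\varphi(a)|\le9\beta$ on the whole grid. Both functions are $k^3$-Lipschitz for $\|\cdot\|_\infty$, and therefore
$$|h(T_0a)-\varphi(a)|\le11\beta\|a\|_\infty\qquad(a\in\mathbb R^k).$$

Put $T=T_0/\varphi(e_1)$ and $\psi=\varphi/\varphi(e_1)$. By (4.3) and (4.5), the error constant is at most $176\,\Delta_j^{-6/7}<1/8$. Moreover,
$$\psi(1,\dots,1)\le\Delta_{j+1}/\varphi(e_1)\le16\beta\le16k^{3/7}\le\sqrt k.\qquad∎$$

THEOREM 4.3. *If $n\ge C$ and $1\le m\le n^{c/\log\log n}$, then $\nu_m(f)=2$ for every gauge $f$ on $\mathbb R^n$.*

*Proof.* By monotonicity we may take $m=\lfloor n^{c/\log\log n}\rfloor$. For $c$ small and $n$ large, Lemma 4.2 applies with $k=9m^4$. A symmetric norm is monotone in the moduli of the coordinates, so
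$$\|a\|_\infty\le\psi(a)\le\sqrt k\,\|a\|_\infty.$$
In particular, $T$ is injective.

Choose disjoint subsets $I_1,\dots,I_m,J$ of $\{1,\dots,k\}$, with $|I_i|=b=6m^3$ and $|J|=m$. Let $E_1$ be the span of the indicators of the $I_i$, and let $E_2$ be the space of vectors supported on $J$.

Let $a\in E_1$ and $a'\in E_2$ satisfy $\|a\|_\infty=\|a'\|_\infty=1$. Then $a$ has modulus one on some $I_i$. Take the vector of moduli of $a$, average it over all permutations of $I_i\cup J$, and multiply by $1+m/b$. The result dominates the moduli of $a+a'$ in every coordinate. Hence
$$\psi(a+a')\le(1+m/b)\psi(a)\le\psi(a)+\tfrac12.$$
Together with (4.1) and $h(Ta')\ge7/8$, this gives
$$h(Ta+Ta')\le h(Ta)+\tfrac34<h(Ta)+h(Ta'). \tag{4.6}$$

Put $M_j=(TE_j)^\perp$ for $j=1,2$. Suppose that (1.1) has a solution with $f(x)=1$. By (1.3) and positive rescaling, there are $a,a'$ as above with $\langle x,Ta\rangle=h(Ta)$ and $\langle x,Ta'\rangle=h(Ta')$. Adding these equalities contradicts (4.6). ∎

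## 5. APPLICATIONS

### a. *Mutually Nearest Points*

By [12], in every nonsmooth space *some* pair of convex sets has mutually nearest points that do not realize the distance between the sets. In the spaces of Theorem 3.3 this happens, up to translation, for *every* pair of suitable dimensions.

COROLLARY 5.1. *Let $C_0\sqrt n\le m<n$. There is a norm on $\mathbb R^n$ with the following property. If $U,V$ are convex sets of dimension at most $n-m$ and $U-V$ has an interior point, then some translate $U'$ of $U$ meets $V$, and yet $U'$ and $V$ have a pair of distinct mutually nearest points.*

*Proof.* Translate both sets so that $0$ is in their relative interiors. Then $0\in\operatorname{int}(U-V)$. Choose subspaces $M_1\supset U$ and $M_2\supset V$ of codimension $m$. By Theorem 3.3 there is a nonzero solution $x$ of (1.1). For small $\varepsilon>0$, the set $U+\varepsilon x$ meets $V$, while $\varepsilon x$ and $0$ are mutually nearest. ∎

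### b. *Approximation from Several Subspaces*

For an $n$-dimensional normed space $X$ put
$$\rho(X;m,r)=\inf_{M_1,\dots,M_r}\ \max_{\|x\|\le1}\ \min_j\operatorname{dist}(x,M_j),$$
where the $M_j$ have codimension $m$. This is the nonlinear Kolmogorov width, in the sense of Temlyakov [17], of the unit ball in its own norm.

COROLLARY 5.2. *If $n\ge C$, $1\le m<n$, and $n/m\le r\le e^{m/10}$, then*
$$c\min(1,m/\sqrt n)\le\sup_{\dim X=n}\rho(X;m,r)\le16\min(1,m/\sqrt n).$$
*If also $m\ge C_0\sqrt n$, the supremum equals 1.*

*Proof.* The lower bounds are Theorems 3.3 and 3.4. The upper bound is trivial for $m>\sqrt n/14$. For smaller $m$, apply (2.1) with $\lfloor n/(16m)\rfloor\ge n/(32m)$ subspaces. ∎

### c. *Illumination by Flats*

A flat $L$ disjoint from a convex body $K$ *illuminates* $x\in\partial K$ if $x+t(x-p)\in\operatorname{int}K$ for some $p\in L$ and $t>0$. Let $I_l(K)$ be the least number of $l$-dimensional flats that illuminate all of $\partial K$. It is always at least 2.

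Bezdek conjectured that the cube maximizes $I_l$ [5, Conjecture 3.2]. For the cube, $I_l=2$ when $l\ge\lfloor n/2\rfloor$, and $I_l$ is at most the least size of a binary code of length $n$ and covering radius $l$ [5, Theorem 3.3].

COROLLARY 5.3. *Let $n\ge C$ and $1\le m<n$. The maximum of $I_{n-m}(K)$ over convex bodies $K\subset\mathbb R^n$*

(i) *equals 2 if $m\le n^{c/\log\log n}$;*

(ii) *is at most $8m+1$ if $m\le\sqrt n/14$;*

(iii) *lies between $e^{(m-1)/10}$ and $C^m$ if $m\ge C_0\sqrt n+1$.*

*In particular, for $n\ge C$ the conjecture holds when $n-n^{c/\log\log n}\le l<n$, and it fails when $n/3\le l\le n-C_0\sqrt n-1$.*

*Proof.* Place the origin inside $K$, and let $f$ be the gauge of $K$. Statements (i)–(iii) follow from Sections 2–4 once we show that
$$\nu_{m-1}(f)\le I_{n-m}(K)\le\nu_m(f),$$
the first inequality being needed only for $m\ge2$.

If $p\in L$ illuminates $x$, then $f\big(x-\frac t{1+t}p\big)<1$. So the linear spans of an illuminating family of flats form a decisive family, of codimension $m-1$.

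Conversely, given a decisive family, choose translates $p_j+M_j$ that miss $K$. For $x\in\partial K$ there are $j$ and $z\in M_j$ with $x+z\in\operatorname{int}K$. Then $p_j-tz$ illuminates $x$ for large $t$.

It remains to compare with the cube when $\alpha=l/n\in[1/3,1/2]$. A random choice gives a covering code with at most $\lceil n2^n/\binom nl\rceil$ words. The logarithm of this number is
$$n\big(\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\big)+O(\log n).$$
The coefficient of $n$ is convex in $\alpha$. It is strictly less than $(1-\alpha)/10$ at $\alpha=1/3$ and at $\alpha=1/2$, hence throughout the interval. Now apply (iii). ∎
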